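\documentclass[sigconf,nonacm]{acmart}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\BIB}{\mathrm{BIB}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\pcol}{p_\mathrm{col}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{A Short Proof for Frequency Estimation with~Almost~a~Single~Shuffled~Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Luo, Wang, and Yi that $1+o(1)$ messages per user suffice for \textit{frequency estimation} with error $\omega(1)\cdot O(\log n)$ in the shuffle model of differential privacy (DP). The core of the theorem is that uniformly random messages hide a real one. We prove this by assigning a weight to each message. By Bernoulli's inequality, the weights in any revealing transcript have product at least $1$. A random message has mean weight below $1$, so revealing transcripts are exponentially rare. This replaces the multinomial calculation, the two Chernoff bounds, the union bound, and the numerical estimates of the original privacy proof. The protocol is unchanged, and we recover its guarantees in full. The same argument also covers every $\varepsilon>0$, and lowers the constant in the required noise from $32$ to $(2+\varepsilon)^2$.
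\end{abstract}

\maketitle

\section{Introduction}

\subsection{Shuffle-DP}
Let $\varepsilon>0$ and $0<\delta<1$. A mechanism $\MM$ satisfies \textit{$(\varepsilon,\delta)$-differential privacy (DP)} when the inequality
\begin{equation}\label{eq:DP}
\Pr[\MM(\bm D)\in Y]\le e^{\varepsilon}\Pr[\MM(\bm D')\in Y]+\delta
\end{equation}
holds for every event $Y$ and all neighboring inputs $\bm D,\bm D'$. Datasets $\bm D=(x_1,\dots,x_n)$ are neighbors if they agree on all users but one. In \textit{shuffle-DP} \cite{prochlo,cheu,efmrtt}, each user turns their datum into some messages with a local randomizer, and an analyzer receives all the messages in random order. Here $\MM(\bm D)$ is the multiset of messages. We will use the standard fact that \eqref{eq:DP} is preserved by randomized post-processing.

\subsection{Frequency Estimation}
Suppose that each $x_i$ lies in $[B]=\{0,\dots,B-1\}$, where $B\ge2$, and let $g_x$ count the users who hold $x$. Fix $0<\beta<1$. A protocol with estimates $\hat g_x$ has \textit{error} $\alpha$ if
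\[
\Pr\Big[\max_{x\in[B]}|\hat g_x-g_x|>\alpha\Big]<\beta .
\]
Over a large domain, one message per user forces an error of about $n^{1/4}$ \cite{ggkpv}. Luo, Wang, and Yi \cite{lwy} showed that $1+o(1)$ messages in expectation bring it down to $\omega(1)\cdot O(\log n)$, and that $O(1)$ messages give $O(\log n)$.\footnote{These simplified bounds take $\varepsilon$ to be a constant, and $B$, $1/\delta$, $1/\beta$ to be polynomial in $n$. Theorem~\ref{thm:large} makes no such assumption.} Their main theorem \cite[Theorem 3.7]{lwy} gives the whole trade-off, together with message sizes and query times. We reprove it as Theorem~\ref{thm:large}. We do not revisit their applications to heavy hitters and sparse vector summation.

\subsection{Privacy by Weighting}
The main work in that theorem is privacy, which comes down to a question about balls and bins. One real ball lands in a secret set of bins, either $S$ or $S'$, and many noisy balls land anywhere. An outcome with $a$ balls in $S$ and $a'$ balls in $S'$ has likelihood ratio $a/a'$. The proof in \cite{lwy} therefore bounds $a$ from above and $a'$ from below. It must then check that the two deviations and the real ball fit together within a factor $e^\varepsilon$, which is where the condition $\varepsilon\le3$ and the constant $32$ arise.

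We never estimate $a$, $a'$, or the number of noisy balls. Put $r=e^{-\varepsilon/2}$, and give an outcome a factor $1+r(1-r)$ for each ball in $S$ and a factor $r$ for each ball in $S'$. Two facts finish the proof:
\begin{itemize}
\item We have $(1+r(1-r))^{e^\varepsilon}\ge 1/r$, so every outcome with $a>e^\varepsilon a'$ has weight at least $1$.
\item The two factors add up to $2-(1-r)^2$. A noisy ball is as likely to hit $S$ as $S'$, so each one shrinks the expected weight.
\end{itemize}
The argument has no cases and no side conditions, and the number of noisy balls may have any distribution.

\section{Related Work}

The protocol, its estimator, the reduction to balls and bins, and the algorithm for listing all frequencies are due to Luo et al.\ \cite{lwy}. The hash family is that of Carter and Wegman \cite{cw}, and our accuracy lemma is the usual Chernoff argument. Our contribution is the proof of Theorem~\ref{thm:bib} and the bound it gives. Table~\ref{tab:compare} compares it with the three earlier routes to such a statement that we know of.

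The first route computes the probability of a histogram, and applies a Chernoff bound to each of two counts. Balle et al.\ \cite[Section 3]{blanket} use it for randomized response. Luo et al.\ use it for balls and bins, following Ghazi et al.\ \cite{ggkpv}. Murakami et al.\ \cite{mse} recently returned to the case of one secret bin and a fixed number of noisy balls, again starting from histogram probabilities.

The second is the general privacy blanket bound \cite[Lemma 5.3]{blanket}, studied further in \cite{scw,tl}. It bounds $\delta$ through the expected positive part of a sum of independent variables, which here would be multiples of $\Ind[z\in S]-e^\varepsilon\Ind[z\in S']$. To get an explicit bound, one integrates Hoeffding's or Bennett's inequality and averages over the number of terms. This route is the closest to ours. We borrow from it the ideas of averaging over the position of the real message (see also \cite{girgis}) and of treating $a-e^\varepsilon a'$ as one quantity. Bounding an indicator by a product is the classical exponential moment method \cite{chernoff}. What we add is an explicit weight whose mean, taken under the output distribution itself, is the final answer.

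The third is the clone reduction of Feldman et al.\ \cite{clones}, which Wang et al.\ \cite{wang} extend to multi-message protocols. It decomposes the message distributions into mixtures and reduces to a pair of binomial counts. One then bounds the number of clones, followed by their split between the two inputs. The last two routes apply to more general randomizers than we consider, and their numerical versions can be tighter than our closed form.

\begin{table*}
\centering
\renewcommand\arraystretch{1.25}
\begin{tabular}{l|p{0.31\textwidth}|p{0.42\textwidth}}
\hline
Route & Description of the output & Estimate of $\delta$\\
\hline\hline
Two counts \cite{blanket,ggkpv,lwy} & Multinomial law of the histogram & Two Chernoff bounds, a union bound, and numerical inequalities for bounded $\varepsilon$\\
\hline
Blanket \cite{blanket} & Position of the real message, then the positive part of a sum & A tail inequality, its integral, and an average over the number of terms\\
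\hline
Clones \cite{clones,wang} & Mixture decomposition and a post-processing map & One tail bound for the number of clones and another for their split\\
\hline
Theorem~\ref{thm:bib} & Position of the real message & Bernoulli's inequality and a product of means\\
\hline
\end{tabular}
\caption{Steps used to show that random messages hide a real one.}
\label{tab:compare}
\end{table*}

\section{Frequency Estimation}

\subsection{The Balls-into-bins Mechanism}

The mechanism $\MM^\BIB$ has $m$ bins. Its input is a set $S$ of $s\ge1$ bins, and any two such sets are neighbors. It draws an integer $N\ge0$ from a fixed distribution. It then places one \textit{real} ball uniformly in $S$ and $N$ \textit{noisy} balls uniformly among the $m$ bins, all independently. The output lists the bins of these $N+1$ balls in uniformly random order. The mechanism of \cite{lwy} is the case $N\sim k+\Bin(n,p)$, post-processed by forgetting the order.

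\begin{theorem}\label{thm:bib}
For every $\varepsilon>0$, the mechanism $\MM^\BIB$ is $(\varepsilon,\delta)$-DP whenever
\[
\delta\ge\frac54\,\E\left[\Big(1-(1-e^{-\varepsilon/2})^2\,\frac sm\Big)^{N}\right].
\]
\end{theorem}

\begin{proof}
Let $P$ and $P'$ be the output distributions on inputs $S$ and $S'$. Consider a list $\bm y$ of length $\ell$, with $a$ entries in $S$ and $a'$ entries in $S'$. Summing over the position of the real ball gives
\begin{equation}\label{eq:law}
P(\bm y)=a\,c_\ell,\quad P'(\bm y)=a'c_\ell,\quad
c_\ell=\frac{\Pr[N=\ell-1]}{\ell\,s\,m^{\ell-1}}.
\end{equation}
Put $r=e^{-\varepsilon/2}$. Give a ball in bin $z$ the positive weight
\[
f(z)=\big(1+r(1-r)\,\Ind[z\in S]\big)\big(1-(1-r)\,\Ind[z\in S']\big),
\]
and let $F(\bm y)=\prod_i f(y_i)=(1+r(1-r))^a\,r^{a'}$.

If $P(\bm y)>e^\varepsilon P'(\bm y)$, then $a>a'/r^2$ by \eqref{eq:law}. Bernoulli's inequality\footnote{$(1+t)^\gamma\ge1+\gamma t$ for real $t\ge0$ and $\gamma\ge1$.} gives
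\[
(1+r(1-r))^{1/r^2}\ge1+\frac{1-r}{r}=\frac1r,
\]
so such a list has $F(\bm y)\ge1$. Hence, for every event $Y$,
\[
P(Y)\le e^\varepsilon P'(Y)+\E_{\bm y\sim P}[F(\bm y)].
\]

The real ball has weight at most $1+r(1-r)\le5/4$. Expanding $f$ and dropping the nonpositive cross term shows that a noisy ball has mean weight at most
\[
1+r(1-r)\frac sm-(1-r)\frac sm=1-(1-r)^2\frac sm .
\]
Given $N$, the balls are independent, so their mean weights multiply. Averaging over $N$ yields $\E_{\bm y\sim P}[F(\bm y)]\le\delta$.
\end{proof}

In the protocol, $N$ is a sum of independent Bernoulli variables. For any such sum $Z=\sum_i\Ber(p_i)$ and any $z>0$,
\begin{equation}\label{eq:pgf}
\E[z^Z]=\prod_i\big(1+p_i(z-1)\big)\le e^{(z-1)\E[Z]}.
\end{equation}
Substituting this into Theorem~\ref{thm:bib} gives the following.

\begin{corollary}\label{cor:bib}
If $N$ is a sum of independent Bernoulli variables, then $\MM^\BIB$ is $(\varepsilon,\delta)$-DP whenever
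\[
\E[N]\cdot\frac sm\ \ge\ \theta_0:=\frac{\ln(1.25/\delta)}{(1-e^{-\varepsilon/2})^2}.
\]
\end{corollary}

Since $e^{-\varepsilon/2}\le1/(1+\varepsilon/2)$, we have
\begin{equation}\label{eq:theta}
\theta_0\le\frac{(2+\varepsilon)^2\ln(1.25/\delta)}{\varepsilon^2}.
\end{equation}
For $\varepsilon\le3$ we have $(2+\varepsilon)^2\le25$. Thus the corollary contains \cite[Theorem 3.1]{lwy}, whose threshold is $32\ln(2/\delta)/\varepsilon^2$. For example, at $\varepsilon=1$ and $\delta=10^{-10}$ the threshold drops from about $759$ to about $150$.

\paragraph{Remark}
Here is how to find the weight. Suppose that a ball in $S'$ contributes some factor $r<1$. For $e^\varepsilon$ balls in $S$ to make up for it, Bernoulli's inequality suggests the factor $1+e^{-\varepsilon}(1/r-1)$. The sum of the two factors is $1-e^{-\varepsilon}+r+e^{-\varepsilon}/r$, which is smallest at $r=e^{-\varepsilon/2}$.

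\subsection{The Protocol for a General Hash Family}

The small-domain and large-domain protocols of \cite{lwy} differ only in their hash functions, so we analyze them together. Let $\HH$ be a finite indexed family of functions $[B]\to[b]$. Assume that for uniform $h\in\HH$, the probability $\pcol=\Pr[h(x)=h(x')]$ is the same for all $x\ne x'$ and is less than $1$. Messages are elements of $\HH\times[b]$. Each $x\in[B]$ defines the set
\[
S_x=\{(h,h(x))\mid h\in\HH\},
\]
which contains a $1/b$ fraction of all possible messages. Fix a noise level $\theta\ge\theta_0$, and let $\rho=\theta b/n$. The protocol $\PP^\HH$ has two parts.

\subsubsection{Local randomizer}
A user holding $x$ sends a uniform element of $S_x$, their \textit{real message}. They also send $\lfloor\rho\rfloor+\Ber(\rho-\lfloor\rho\rfloor)$ \textit{noise messages}, each uniform in $\HH\times[b]$. All choices use independent private coins. The expected number of messages is $1+\rho$.

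\begin{lemma}[Privacy of $\PP^\HH$]\label{lem:privacy}
The protocol $\PP^\HH$ is $(\varepsilon,\delta)$-shuffle DP.
\end{lemma}

\begin{proof}
Suppose that one user's datum changes from $x$ to $x'$. That user's real message and the noise messages of all users form a run of $\MM^\BIB$ on the bins $\HH\times[b]$, with input $S_x$ or $S_{x'}$. Here $N\sim n\lfloor\rho\rfloor+\Bin(n,\rho-\lfloor\rho\rfloor)$ and $\E[N]\,s/m=n\rho/b=\theta$, so Corollary~\ref{cor:bib} applies. The other real messages are independent of this run and have the same distribution on both datasets. Adding them is post-processing.
\end{proof}

\subsubsection{Analyzer}
On query $x$, the analyzer finds the number $X$ of received messages that lie in $S_x$, and returns
\[
\hat g_x=\frac{X-\theta-n\pcol}{1-\pcol}.
\]
From now on, write $L=\ln(2B/\beta)$.

\begin{lemma}[Accuracy of $\PP^\HH$]\label{lem:accuracy}
Let $M=\max\{3L,\ n\pcol+\theta\}$. Then $\PP^\HH$ has error $\sqrt{3LM}/(1-\pcol)$.
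\end{lemma}

\begin{proof}
The real messages of the $g_x$ users holding $x$ lie in $S_x$. Any other real message does so with probability $\pcol$, and a noise message, if sent, with probability $1/b$. Thus $Z=X-g_x$ is a sum of independent Bernoulli variables with mean $\mu=(n-g_x)\pcol+\theta\le M$, and
\[
\hat g_x-g_x=(Z-\mu)/(1-\pcol).
\]
For $0<|t|\le1$ we have $e^t-1-t\le(e-2)t^2<3t^2/4$, so \eqref{eq:pgf} gives $\E[e^{t(Z-\mu)}]<e^{3Mt^2/4}$. Let $d=\sqrt{3LM}\le M$. Markov's inequality at $t=\pm2d/(3M)$ yields
\[
\Pr[|Z-\mu|>d]<2e^{-d^2/(3M)}=\beta/B .
\]
Now sum over $x\in[B]$.
\end{proof}

\subsection{The Protocols for Small and Large Domains}

Running times count arithmetic operations on machine words at unit cost.

For a small domain, take $b=B$ and let $\HH$ contain only the identity, so that $\pcol=0$. Call this protocol $\PP^{\FE0}$. It sends $1+\theta B/n$ messages per user in expectation. By the two lemmas, it is $(\varepsilon,\delta)$-shuffle DP and has error $\max\{3L,\sqrt{3L\theta}\}$.

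For a large domain, let $2\le b\le B/2$. Fix a public prime $q\in[B,2B)$, as provided by Bertrand's postulate. The protocol $\PP^{\FE1}$ uses the functions
\[
h_{u,v}(x)=((ux+v)\bmod q)\bmod b,\qquad u,v\in[q],\ u\ne0 .
\]
For $x\ne x'$, the pair $(ux+v,\,ux'+v)\bmod q$ is uniform over the ordered pairs of distinct elements of $[q]$. So $\pcol$ does not depend on $x,x'$. Each element of $[q]$ is congruent modulo $b$ to at most $(q-1)/b$ others, whence $\pcol\le1/b$. Counting the congruent pairs gives the exact value that the analyzer uses:
\[
\pcol=\frac{\lfloor q/b\rfloor\,(q-b+(q\bmod b))}{q(q-1)} .
\]

\begin{theorem}\label{thm:large}
Let $\varepsilon>0$ and $0<\delta,\beta<1$, and let $n,B,b$ be positive integers with $2\le b\le B/2$. Let $\theta\ge\theta_0$; for $\varepsilon\le3$, one may take $\theta=32\ln(2/\delta)/\varepsilon^2$. Then the private-coin protocol $\PP^{\FE1}$
\begin{enumerate}
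\item is $(\varepsilon,\delta)$-shuffle DP;
\item sends $1+\theta b/n$ messages per user in expectation, each of $O(\log B)$ bits;
\item has error $2\max\big\{3L,\sqrt{3L(n/b+\theta)}\big\}$, where $L=\ln(2B/\beta)$;
\item answers one query in expected time $O(n+\theta b)$, and all $B$ queries in expected time $O((n/b+\theta)B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The stated choice of $\theta$ is allowed by \eqref{eq:theta}. Item (1) is Lemma~\ref{lem:privacy}. Item (2) holds because $\rho=\theta b/n$ and a message is a triple $(u,v,w)$ of integers below $2B$. Item (3) is Lemma~\ref{lem:accuracy} with $\pcol\le1/b\le1/2$.

For (4), the analyzer receives $n+\theta b$ messages in expectation, and one query takes a single pass over them. To answer all queries, keep a counter for every $x\in[B]$. A message $(u,v,w)$ lies in $S_x$ exactly when $x=u^{-1}(z-v)\bmod q$ for some $z\in[q]$ with $z\equiv w\pmod b$. Given $u^{-1}$, the counters it affects can therefore be updated in time $O(B/b)$. All inverses can be tabulated in advance from $1^{-1}=1$ and
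\[
u^{-1}\equiv-\lfloor q/u\rfloor\,(q\bmod u)^{-1}\pmod q,\qquad 2\le u<q .
\]
The expected total is $O(B+(n+\theta b)B/b)$. The first term is absorbed because $\theta\ge\ln1.25$.
\end{proof}

With $\theta=32\ln(2/\delta)/\varepsilon^2$, these are exactly the protocol and the guarantees of \cite[Theorem 3.7]{lwy}, including the explicit error bound behind that theorem. (Their asymptotic notation writes $\log(1/\delta)$ for $\ln(2/\delta)$, as $\delta$ is taken to be small.) The results quoted in the introduction follow by choosing $b$.

\begin{corollary}\label{cor:main}
Let $\varepsilon$ be a constant, and let $B$, $1/\delta$, $1/\beta$ be at most polynomial in $n$. For any $K=K(n)\ge1$, there is an $(\varepsilon,\delta)$-shuffle DP protocol with error $O(K\log n)$ that sends $1+O(1/K^2+(\log n)/n)$ messages per user in expectation. This number is $O(1)$ for $K=1$, and $1+o(1)$ for $K=\omega(1)$.
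\end{corollary}

\begin{proof}
Take $\theta=\theta_0$ and $b=1+\lceil n/(K^2\log n)\rceil$. Then $\theta$ and $L$ are $O(\log n)$, and $n/b\le K^2\log n$. Run $\PP^{\FE1}$ if $B\ge2b$, and $\PP^{\FE0}$ otherwise. In both cases the error is $O(K\log n)$, and a user sends at most $1+2\theta b/n$ messages in expectation.
\end{proof}

\section{Open Problems}

Luo et al.\ \cite{lwy} ask whether $1+o(1)$ messages can achieve error $O(\log n)$ over a large domain. For constant $\varepsilon$ our bound saves only a constant factor in the noise, so it does not settle this. Our proof also relies on the noise messages being independent once their number is fixed. It would be interesting to find an equally short weighting argument for protocols with correlated noise, such as that of \cite{gkmps}.

\end{document}
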